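\documentclass[reqno]{amsart}
\usepackage[T2A,T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[russian,english]{babel}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\LL}{\mathbb{L}_2}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\uT}{\underline{\Theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\step}[1]{\smallskip{\bf Step #1.}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}

\title[On the cost of control by the yield stress]
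{On the exact $L_1$-cost of approximate control\\ by the yield stress
in a 3D model\\ of rigid-viscoplastic media}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} We study steady flows of an incompressible Bingham-type
medium with a bounded continuous viscosity and a strongly monotone viscous
stress, in a bounded connected 3D Lipschitz domain with no-slip walls. The
control is a nonnegative increment of the yield stress. It may act anywhere
in the domain, has no prescribed upper bound, and is priced by its integral.
We prove that a velocity field can be approximated by controlled flows if and
only if it satisfies the energy inequality, and that the cost can be kept
bounded as the error tends to zero. The least cost equals the least
$L_1$-norm of an additional stress that restores the momentum balance. This
gives an explicit relaxation of the optimal control problem. For constant
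viscosity and zero background yield stress, the cost formula is also proved
for regular unsteady target flows.
\end{quote}
\vspace{2mm}

\begin{otherlanguage}{russian}
\begin{quote}
{\bf Аннотация.} Изучаются стационарные течения среды типа Бингама с
ограниченной непрерывной вязкостью и сильно монотонным вязким напряжением в
ограниченной трехмерной липшицевой области при условии прилипания.
Управлением служит неотрицательная добавка к пределу текучести, действующая
во всей области и не ограниченная сверху. Доказано, что поле скоростей
приближенно достижимо тогда и только тогда, когда оно удовлетворяет
энергетическому неравенству, и найдена точная $L_1$-стоимость управления.
\end{quote}
\end{otherlanguage}

\section{Introduction}

A medium of Bingham type deforms only where the stress deviator exceeds a
threshold, the yield stress. Elsewhere it moves rigidly. In electro- and
magnetorheological suspensions the threshold is set by an applied field
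\cite{EHHM,HL}, so the yield stress itself is the natural control.

The variational theory of the model goes back to Duvaut and Lions \cite{DUV}.
Artemov and Skobaneva \cite{AS} proved the existence of an optimal body force
for steady 3D flows with a nonlinear viscosity and a given yield stress
$g\in L_2$, together with an energy equality. Optimality conditions were
derived by De los Reyes \cite{DR1}; see also the survey \cite{DR2}.
Optimization of electrorheological flows is treated in \cite{DY,HL}. These
works concern existence, necessary conditions and computation. They do not
determine which flows a control can produce, or at what price.

The present paper answers both questions when the control is an increment
$h\ge0$ of the yield stress and its price is $\int h\,dx$. Such a control is
scalar and passive: the stress it creates is parallel to the strain rate and
can only dissipate energy. We show that it nevertheless imitates an arbitrary
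tensor stress field, \emph{at the same $L_1$-cost}, subject to one scalar
restriction, the global energy inequality (Theorem~\ref{t1}). No smallness of
the data is needed. A single finite budget suffices to bring all steady
states close to any reachable target (Theorem~\ref{t2}). We obtain an
explicit relaxation of the optimal control problem (Theorem~\ref{t3}). For
constant viscosity and zero background yield stress, we also find the cost of
tracking a regular unsteady flow (Theorem~\ref{t4}).

The closest earlier results belong to homogenization and optimal design. That
control in the coefficients calls for relaxation is classical \cite{MUR}.
Milton and Cherkaev \cite{MC} and Camar-Eddine and Seppecher \cite{CS} used
stiff linkages to realize very general elastic responses. Our use of trusses
comes from that work, and the description of the reachable set, taken without
its cost, is in the same spirit. Nonlocal effects of thin fibres in dimension
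three are studied in \cite{BEL}. Stresses of least $L_1$-norm govern the
optimal distribution of mass when the objective is the compliance
\cite{BB,BGS}, and concentration of stress on thin layers is central to
\cite{BIR}. The new point here is the exact cost of an \emph{arbitrary}
target. It rests on Lemma~\ref{l2}: after an arbitrarily small change of the
velocity, a given load can be carried with almost the least possible mass and
almost the least possible dissipation at the same time.

\section{Statement of the optimal control problem}

Let $\Omega\subset\R^3$ be a bounded connected open set with Lipschitz
boundary. We consider the problem
\begin{gather}
\varrho\,(v\cdot\nabla)v-\dv\sigma+\nabla p=f+u,\qquad \dv v=0,\label{e1}\\
\sigma=\mu(|\E|)\E+(g_0+h)\frac{\E}{|\E|}\quad\text{if }\E\ne0,\label{e2}\\
|\sigma|\le g_0+h\quad\text{if }\E=0,\label{e3}\\
v|_{\partial\Omega}=0,\qquad u\in U_{\rm ad},\qquad h\ge0,\label{e4}\\
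J(v,u)+\alpha\int_\Omega h\,dx\to\inf.\label{e5}
\end{gather}
Here $v$ is the velocity, $\E=\E(v)=\frac12(\nabla v+\nabla v^{T})$ is the
strain rate, $\sigma$ is the stress deviator and $p$ is the pressure. The
norm of a matrix is $|X|=(X:X)^{1/2}$. The constants $\varrho,\alpha\ge0$,
the viscosity $\mu$, the background yield stress $g_0(x)$, the force $f(x)$,
the set $U_{\rm ad}$ and the functional $J$ are given. The controls are
$u(x)$ and $h(x)$.

\begin{remark}
For $\varrho=1$ and $h\equiv0$ this is the problem of \cite{AS}. The value
$\varrho=0$ corresponds to creeping flow. If $U_{\rm ad}=\{0\}$, the yield
stress is the only control. We do not model the field that produces $h$.
\end{remark}

\section{Function spaces}

We write $L_q$ for Lebesgue spaces on $\Omega$, and $L_2^+$ for the
nonnegative functions in $L_2$. Integrals with no indicated domain are taken
over $\Omega$. Let
$$
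V=\{v\in H^1_0(\Omega;\R^3):\ \dv v=0\},\qquad
(v,w)_V=\int\E(v):\E(w)\,dx.
$$
By Korn's inequality $V$ is a Hilbert space. It is compactly embedded in
$L_4$, and $\cV=V\cap C_c^\infty(\Omega;\R^3)$ is dense in it \cite{TEM}.
Elements of $V$ are extended by zero to $\R^3$. The norms of $V$ and of its
dual $V'$ are both denoted by $\|\cdot\|$. Vector fields in $L_2$ are
regarded as elements of $V'$; this map is compact.

Let $\LL$ be the space of square integrable fields of symmetric traceless
matrices, and let $X^D=X-\frac13(\operatorname{tr}X)\,{\rm Id}$. Define
$$
\E^*\colon\LL\to V',\qquad \la\E^*S,z\ra=\int S:\E(z)\,dx.
$$
By the Riesz theorem each $F\in V'$ equals $\E^*S$ for some $S$ with
$\|S\|_{L_2}=\|F\|$. Hence
$$
\|F\|_*=\inf\Bigl\{\int|S|\,dx:\ S\in\LL,\ \E^*S=F\Bigr\}
\le|\Omega|^{1/2}\|F\|
$$
is a continuous seminorm on $V'$, and so it is weakly lower semicontinuous.
An element $z\in V$ satisfies $\la F,z\ra\le\|F\|_*$ for all $F$ if and only
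if $|\E(z)|\le1$ a.e. The Hahn--Banach theorem therefore gives
\begin{equation}\label{dual}
\|F\|_*=\max\{\la F,z\ra:\ z\in V,\ |\E(z)|\le1\text{ a.e.}\}.
\end{equation}

\section{Main assumptions}

Throughout the paper we assume that
\begin{itemize}
\item[(i)] {\it the function $\mu\colon[0,\infty)\to(0,\infty)$ is continuous
and bounded, and there is $\mu_0>0$ such that, for all symmetric matrices
$X,Y$,}
$$
\bigl(\mu(|X|)X-\mu(|Y|)Y\bigr):(X-Y)\ge\mu_0|X-Y|^2;
$$
\item[(ii)] {\it $g_0\in L_2^+$ and $f\in L_2$;}
\item[(iii)] {\it $U_{\rm ad}\subset L_2$ is nonempty, bounded and
sequentially weakly closed;}
\item[(iv)] {\it $J\colon V\times L_2\to\R$ is sequentially weakly lower
semicontinuous, and $J(\cdot,u)$ is continuous on $V$ for every $u$.}
\end{itemize}

\begin{remark}
Condition (i) is stronger than the monotonicity assumed in \cite{AS}. It
holds for the classical Bingham model, where $\mu$ is constant. It also holds
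for every bounded continuous nondecreasing $\mu\ge\mu_0$, as one sees by
applying \cite[Remark~3]{AS} to $\mu-\mu_0$. Conditions (iii) and (iv) are
needed only in Theorem~\ref{t3}. The functional
$J=\lambda_1\|v-\tilde v\|^2+\lambda_2\|u-\tilde u\|_{L_2}^2$ with
$\lambda_1,\lambda_2\ge0$ satisfies (iv).
\end{remark}

\section{Variational formulation:\\ admissible triples and the cost of a flow}

For $g\in L_2^+$ and $v,w,z\in V$ put
\begin{gather*}
\phi_g(v)=\int g|\E(v)|\,dx,\qquad
b(v,w,z)=\int(v\cdot\nabla)w\cdot z\,dx,\\
\la\A(v),z\ra=\int\mu(|\E(v)|)\E(v):\E(z)\,dx+\varrho\,b(v,v,z).
\end{gather*}
The operator $\A\colon V\to V'$ is bounded and continuous. It is
pseudomonotone, being the sum of a continuous monotone operator and a
strongly continuous one. Since $b(v,z,z)=0$, we have
$\la\A(v),v\ra\ge\mu_0\|v\|^2$ and
\begin{equation}\label{mon}
\la\A(v+d)-\A(v),d\ra\ge\mu_0\|d\|^2+\varrho\,b(d,v,d).
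\end{equation}
The chain rule of convex analysis \cite{ET} gives
\begin{equation}\label{sub}
\partial\phi_g(v)=\{\E^*S:\ S\in\LL,\ |S|\le g,\
S:\E(v)=g|\E(v)|\text{ a.e.}\}.
\end{equation}

\begin{definition}
A triple $(v,u,h)\in V\times U_{\rm ad}\times L_2^+$ is \emph{admissible} if
\begin{equation}\label{vi}
\la\A(v)-f-u,z-v\ra+\phi_{g_0+h}(z)-\phi_{g_0+h}(v)\ge0
\qquad\forall z\in V.
\end{equation}
The set of admissible triples is denoted by $\mathbf G$.
\end{definition}

This is the usual weak form of \eqref{e1}--\eqref{e4}, as in \cite{AS,DUV}.
The infimum in \eqref{e5} is taken over $\mathbf G$.

\begin{definition}
The \emph{cost} of a field $v\in V$, for a given $u\in U_{\rm ad}$, is
$$
\cC(v,u)=\inf\Bigl\{\liminf_{k\to\infty}\int h_k\,dx:\
(v_k,u,h_k)\in\mathbf G,\ v_k\to v\text{ in }V\Bigr\},
$$
where $\inf\varnothing=+\infty$.
\end{definition}

We shall express the cost through two quantities that do not involve $h$:
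\begin{gather*}
\cP(v,u)=\int(f+u)\cdot v\,dx-\int\mu(|\E(v)|)|\E(v)|^2dx-\phi_{g_0}(v),\\
\cR(v,u)=\min_{\xi\in\partial\phi_{g_0}(v)}\|f+u-\A(v)-\xi\|_*.
\end{gather*}
The minimum exists because $\partial\phi_{g_0}(v)$ is weakly compact. The
number $\cP$ is the power of the forces minus the dissipation of the
uncontrolled medium. The number $\cR$ is the infimum of the $L_1$-norms of
the stresses that can be added to a stress of the uncontrolled medium so that
$v$ satisfies \eqref{e1}.

\section{Theorems on the cost of control and on relaxation}

The following theorem is our main result.

\begin{theorem}\label{t1}
Let {\rm(i)} and {\rm(ii)} hold. For all $v\in V$ and $u\in U_{\rm ad}$,
$$
\cC(v,u)=
\begin{cases}
\cR(v,u)&\text{if }\cP(v,u)\ge0,\\
+\infty&\text{if }\cP(v,u)<0.
\end{cases}
$$
In the first case there are $(v_k,u,h_k)\in\mathbf G$ with
$h_k\in C_c^\infty(\Omega)$ such that
$$
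v_k\to v\text{ in }V,\qquad \int h_k\,dx\to\cR(v,u),\qquad|\supp h_k|\to0.
$$
In the second case no sequence $(v_k,u,h_k)\in\mathbf G$ has $v_k\to v$ in
$V$.
\end{theorem}

Inequality \eqref{vi} may have several solutions. With a larger budget one
can control all of them.

\begin{theorem}\label{t2}
Let {\rm(i)} and {\rm(ii)} hold and fix $u\in U_{\rm ad}$. There is
$m_0<\infty$ with the following property. For every $v\in V$ with
$\cP(v,u)\ge0$ and every $\eps>0$, there is a nonnegative
$h\in C_c^\infty(\Omega)$ with $\int h\,dx\le m_0$ for which the set
$\{w:(w,u,h)\in\mathbf G\}$ is nonempty and lies in the ball $\|w-v\|<\eps$.
\end{theorem}

\begin{theorem}\label{t3}
Let {\rm(i)--(iv)} hold.
\begin{itemize}
\item[(a)] Problem \eqref{e1}--\eqref{e5} has the same infimum as the problem
\begin{equation}\label{rel}
J(v,u)+\alpha\cR(v,u)\to\inf,\qquad
(v,u)\in V\times U_{\rm ad},\quad\cP(v,u)\ge0.
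\end{equation}
\item[(b)] Let $\mu$ be constant and $g_0=0$. Then \eqref{rel} has a
solution. Its solutions are exactly the weak limits of the pairs $(v_k,u_k)$
along minimizing sequences of \eqref{e1}--\eqref{e5}.
\item[(c)] In addition let $\varrho=0$, $U_{\rm ad}=\{0\}$ and $f\ne0$ in
$V'$, and let $J=J(v)$ be convex and G\^ateaux differentiable. Then
\eqref{rel} is a convex problem on the ball $\mu\|v\|^2\le\la f,v\ra$. A
point $v$ of this ball solves it if and only if there are $q\in V$ and
$\kappa\ge0$ such that
\begin{gather*}
J'(v)=\alpha\A(q)+\kappa\bigl(f-2\A(v)\bigr),\qquad\kappa\,\cP(v,0)=0,\\
|\E(q)|\le1\text{ a.e.},\qquad\la f-\A(v),q\ra=\|f-\A(v)\|_*.
\end{gather*}
\end{itemize}
\end{theorem}

The proofs use two lemmas. The first is classical. The second is the core of
the paper and is proved in Section~\ref{s7}.

\begin{lemma}[{see \cite[Ch.~2, Theorem~8.5]{LIO}}]\label{l1}
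Let $\mathbf B\colon V\to V'$ be bounded and pseudomonotone, with
$\la\mathbf B(z),z\ra/\|z\|\to\infty$ as $\|z\|\to\infty$. Let
$\varphi\colon V\to[0,+\infty]$ be convex and lower semicontinuous, with
$\varphi(0)=0$. Then for every $F\in V'$ there is $w\in V$ with
$\varphi(w)<\infty$ and
$$
\la\mathbf B(w)-F,z-w\ra+\varphi(z)-\varphi(w)\ge0\qquad\forall z\in V.
$$
\end{lemma}

\begin{lemma}\label{l2}
Let $v\in V$, $F_0,\dots,F_n\in V'$ and $\eps>0$. There are $v'\in V$ and a
nonnegative $h\in C_c^\infty(\Omega)$ such that $\|v'-v\|<\eps$,
$|\supp h|<\eps$ and
\begin{gather}
\int h\,dx\le\sum_{j=0}^n\|F_j\|_*+\eps,\qquad
\phi_h(v')\le\sum_{j=0}^n|\la F_j,v\ra|+\eps,\label{up}\\
\phi_h(w)\ge\sum_{j=0}^n|\la F_j,w\ra|-\eps\|w\|\qquad\forall w\in V.
\label{low}
\end{gather}
\end{lemma}

{\bf Proof of Theorems~\ref{t1} and~\ref{t2}.} We absorb $u$ into $f$ and
omit it from the notation. Put $R_0=\|f\|/\mu_0$. If $\cP(v)\ge0$, then
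$\|v\|\le R_0$.

\step1 We prove the lower bound. Let $(v_k,h_k)$ be admissible. By
\eqref{vi}, \eqref{sub} and the sum rule,
$$
f-\A(v_k)=\xi_k+\E^*S_k,\qquad\xi_k\in\partial\phi_{g_0}(v_k),
$$
where $|S_k|\le h_k$ and $S_k:\E(v_k)=h_k|\E(v_k)|$. Consequently
\begin{equation}\label{nec}
\cP(v_k)=\phi_{h_k}(v_k)\ge0,\qquad
\|f-\A(v_k)-\xi_k\|_*\le\int h_k\,dx.
\end{equation}
Suppose that $v_k\to v$ in $V$. Then $\cP(v)\ge0$. The sequence $\xi_k$ is
bounded, and its weak limit points belong to $\partial\phi_{g_0}(v)$. Weak
lower semicontinuity of $\|\cdot\|_*$ gives
$\cR(v)\le\liminf\int h_k\,dx$.

\step2 We control the convective term by finitely many functionals that
vanish on the target. Let $\{z_j\}$ be an orthonormal basis of $V$, and let
$\pi_v$ be the orthogonal projection onto $\R v$. We claim that for some $n$
the functionals
$$
\la L_j,d\ra=\sqrt n\,(z_j,d-\pi_vd)_V,\qquad j=1,\dots,n,
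$$
satisfy
\begin{equation}\label{gar}
\varrho|b(d,v,d)|\le\frac{\mu_0}2\|d\|^2+\sum_{j=1}^n\la L_j,d\ra^2
\qquad\text{for all }d\in V,\ \|v\|\le R_0.
\end{equation}
Otherwise \eqref{gar} fails for each $n$ at some $v_n,d_n$ with
$\|d_n\|=1$. Its left side is bounded, so $d_n-\pi_{v_n}d_n$ tends to zero
weakly in $V$, and hence strongly in $L_4$. Also
$b(\pi_{v_n}d_n,v_n,\pi_{v_n}d_n)=0$. Therefore $b(d_n,v_n,d_n)\to0$, which
contradicts the failure of \eqref{gar}. Note that $\la L_j,v\ra=0$ and
$\|L_j\|\le\sqrt n$.

\step3 Fix $v$ with $\cP(v)\ge0$ and a minimizer $\xi$ in the definition of
$\cR(v)$. For $s>0$ put
\begin{gather*}
F_0=f-\A(v)-\xi,\qquad F_j=sL_j\quad(1\le j\le n),\\
K_s=\{w\in V:\ |\la L_j,w\ra|\le s,\ 1\le j\le n\}.
\end{gather*}
Then $\la F_0,v\ra=\cP(v)\ge0$. Take $v'$ and $h$ from Lemma~\ref{l2}, with
$\eps\le1$. We have
\begin{equation}\label{bud}
\int h\,dx\le\cR(v)+s\,n^{3/2}|\Omega|^{1/2}+\eps.
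\end{equation}
Suppose that $w\in K_s$, $\|w\|\le R_0$ and
\begin{equation}\label{test}
\la\A(w)-f,w-v'\ra+\phi_{g_0+h}(w)-\phi_{g_0+h}(v')\le0.
\end{equation}
Put $d=w-v$. Replacing $v'$ by $v$ in the terms of \eqref{test} that do not
contain $h$ causes an error of at most $C\eps$, where $C$ depends only on the
data. Further, $\phi_{g_0}(w)-\phi_{g_0}(v)\ge\la\xi,d\ra$, while \eqref{up}
and \eqref{low} give
$$
\phi_h(w)-\phi_h(v')\ge\la F_0,d\ra+s\sum_{j=1}^n|\la L_j,d\ra|-(R_0+1)\eps.
$$
Since $\xi+F_0-f=-\A(v)$, we obtain
$$
\la\A(w)-\A(v),d\ra+s\sum_{j=1}^n|\la L_j,d\ra|\le C\eps.
$$
As $w\in K_s$, we have $\la L_j,d\ra^2\le s|\la L_j,d\ra|$. Now \eqref{mon}
and \eqref{gar} yield
\begin{equation}\label{close}
\frac{\mu_0}2\|w-v\|^2\le C\eps.
\end{equation}

\step4 Fix $s$ and take $\eps$ so small that $v'\in K_s$. Apply
Lemma~\ref{l1} with $\varphi=\phi_{g_0+h}$ on $K_s$ and $\varphi=+\infty$
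outside $K_s$. We get $w\in K_s$ satisfying the inequality in \eqref{vi} for
all $z\in K_s$. The choice $z=0$ gives $\|w\|\le R_0$, and $z=v'$ gives
\eqref{test}. Hence \eqref{close} holds, and for small $\eps$ the point $w$
is interior to $K_s$.

For any $z\in V$ we may then test with $w+\theta(z-w)$, where $\theta>0$ is
small. Convexity of $\phi_{g_0+h}$ shows that $(w,h)$ is admissible. Let
$s\to0$, with $\eps=\eps(s)\to0$ sufficiently small. Then \eqref{bud},
\eqref{close} and Step~1 prove Theorem~\ref{t1}.

\step5 Take instead $s=\sqrt nR_0+1$. Solutions $w$ of \eqref{vi} exist by
Lemma~\ref{l1}. Each of them satisfies $\|w\|\le R_0$, lies in $K_s$ and
satisfies \eqref{test}. So \eqref{close} holds for all of them. Since $\cR$
is bounded on the ball $\|v\|\le R_0$, the right side of \eqref{bud} is
bounded independently of $v$ and $\eps$. This proves Theorem~\ref{t2}.
\hfill$\Box$

\medskip
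{\bf Proof of Theorem~\ref{t3}.} By \eqref{nec}, every admissible triple has
$\cP(v,u)\ge0$ and $\cR(v,u)\le\int h\,dx$. Together with Theorem~\ref{t1}
and the continuity of $J(\cdot,u)$, this proves (a).

In case (b), $\A$ is sequentially weakly continuous. Hence
$\cR(v,u)=\|f+u-\A(v)\|_*$ is sequentially weakly lower semicontinuous. So is
$-\cP$, because $V$ is compactly embedded in $L_2$. The feasible set of
\eqref{rel} is thus nonempty, bounded and sequentially weakly closed, and the
minimum is attained. By (a) and \eqref{nec}, a minimizing sequence of
\eqref{e1}--\eqref{e5} gives a minimizing sequence of \eqref{rel}, whose weak
limit points are solutions. The converse follows from Theorem~\ref{t1}.

In case (c), $\A$ is linear and symmetric, and $\cP(\cdot,0)$ is concave.
Slater's condition holds at $\frac12\A^{-1}f$. By \eqref{dual}, the
subdifferential of $\|\cdot\|_*$ at $F$ consists of those $q\in V$ for which
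$|\E(q)|\le1$ and $\la F,q\ra=\|F\|_*$. The stated system is therefore the
Kuhn--Tucker condition. \hfill$\Box$

\begin{remark}
Concentration of the controls cannot be avoided in general. Let $u=0$ and
$v=v^1+v^2$, where $v^1,v^2\in\cV$ have disjoint supports, $\cP(v^1,0)>0$,
$v^2\ne0$, and $f=0$ on $\supp v^2$. Thus $v^2$ is an isolated eddy that no
force drives. If $v^2$ is small, then $v$ has finite cost by
Theorem~\ref{t1}.

Suppose that $v_k\to v$ in $V$ with equi-integrable controls $h_k$, for
instance with controls bounded in some $L_q$, $q>1$. By \eqref{sub},
$f-\A(v_k)=\E^*((g_0+h_k)\Lambda_k)$, where $|\Lambda_k|\le1$ and we may take
$\Lambda_k=\E(v_k)/|\E(v_k)|$ wherever $\E(v_k)\ne0$. The functions
$\Lambda_k:\E(v^2)$ are uniformly bounded and tend to $|\E(v^2)|$ in measure.
Hence $\la f-\A(v),v^2\ra\ge0$. But this number equals
$-\int\mu(|\E(v^2)|)|\E(v^2)|^2dx<0$, a contradiction.
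\end{remark}

\section{Construction of the yield stress}\label{s7}

{\bf Proof of Lemma~\ref{l2}.} For $v\in V$ and $F\in V'$ put
\begin{gather*}
\Theta(v,F)=\inf\Bigl\{\int|S|\bigl(1+|\E(v)|\bigr)dx:\
S\in\LL,\ \E^*S=F\Bigr\},\\
\uT(v,F)=\lim_{\delta\to0}\ \inf_{\|w-v\|<\delta}\Theta(w,F).
\end{gather*}
As an infimum of continuous functions, $\Theta$ is upper semicontinuous in
$v$. In $F$ it is a seminorm bounded by $(|\Omega|^{1/2}+\|v\|)\|F\|$. It
follows that $\uT$ is lower semicontinuous on $V\times V'$. Clearly
$\Theta(v,F)\ge\|F\|_*+|\la F,v\ra|$. Our main task is to prove that
\begin{equation}\label{key}
\uT(v,F)\le\|F\|_*+|\la F,v\ra|.
\end{equation}
Steps 1--4 prove this with a constant in front of $\|F\|_*$. Steps 5 and 6
remove the constant, and Step~7 deduces the lemma. By lower semicontinuity it
suffices to consider $v\in\cV$ in Steps 1--6.

\step1 We associate a stress with a truss. A \emph{truss} is a finite family
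of closed segments $I\subset\Omega$, called bars, which meet only at common
endpoints, together with numbers $N_I$, the axial forces. The endpoints are
called nodes. For $I=[y,y']$ put $\ell_I=|y'-y|$ and $\tau_I=(y'-y)/\ell_I$.
Given vectors $U_y$ at the nodes, the extension rate of $I$ is
$\dot\ell_I=\tau_I\cdot(U_{y'}-U_y)$. The loads $G_y\in\R^3$ are defined by
\begin{equation}\label{work}
\sum_IN_I\dot\ell_I=\sum_yG_y\cdot U_y\qquad\text{for all }(U_y).
\end{equation}
Thus $-G_y$ is the sum, over the bars at $y$, of $N_I$ times the unit vector
pointing from $y$ along $I$. A node is \emph{loaded} if $G_y\ne0$.

Fix $r>0$ and spread the loads over balls of radius $r$:
$$
\Phi=\sum_yG_y\,\frac{\mathbf 1_{B(y,r)}}{|B(y,r)|}\in L_2(\R^3).
$$
The field $a(x)=\frac{x}{4\pi}(|x|^{-3}-r^{-3})\mathbf 1_{B(0,r)}$ is the
gradient of a compactly supported function. It satisfies
$\dv a=\delta_0-\mathbf 1_{B(0,r)}/|B(0,r)|$ and $\|a\|_{L_1(\R^3)}\le r$.
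Put
$$
K(x)=\sum_y\bigl(G_y\otimes a(x-y)+a(x-y)\otimes G_y\bigr)^D.
$$
This field is bounded outside any neighbourhood of the loaded nodes, and
$\|K\|_{L_1(\R^3)}\le2r\sum_y|G_y|$.

Let $z\in C_c^\infty(\R^3;\R^3)$ be solenoidal. Then
$$
\int_{\R^3}K:\E(z)\,dx=\sum_y\int_{\R^3}a(x-y)\cdot
\bigl(\nabla(G_y\cdot z)+(G_y\cdot\nabla)z\bigr)dx.
$$
The second term contributes nothing, because $(G_y\cdot\nabla)z$ is
solenoidal and $a$ is a gradient. The first gives
$\int_{\R^3}\Phi\cdot z\,dx-\sum_yG_y\cdot z(y)$. By \eqref{work}, the measure
$$
\Sigma=\sum_IN_I(\tau_I\otimes\tau_I)^D\,\mathcal H^1|_I+K\,dx
$$
therefore satisfies $\int_{\R^3}\E(z):d\Sigma=\int_{\R^3}\Phi\cdot z\,dx$.

Let $\omega_\delta$ be an even nonnegative mollifier. The restriction of
$\Sigma*\omega_\delta$ to $\Omega$ belongs to $\LL$, and its image under
$\E^*$ is $\Phi*\omega_\delta$, which tends to $\Phi$ in $V'$. Since
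$|(\tau_I\otimes\tau_I)^D|=\sqrt{2/3}$, we get for every $w\in\cV$
\begin{equation}\label{meas}
\Theta(w,\Phi)\le\sqrt{\tfrac23}\sum_I|N_I|\int_I(1+|\E(w)|)\,d\mathcal H^1
+\int_{\R^3}|K|(1+|\E(w)|)\,dx.
\end{equation}

\step2 We set the truss in motion. Let the vectors $U_y$ satisfy $U_y=v(y)$
at the loaded nodes and be arbitrary at the others. We claim that
\begin{equation}\label{truss}
\uT(v,\Phi)\le\sum_I|N_I|\bigl(\ell_I+|\dot\ell_I|\bigr)
+2r\bigl(1+\|\nabla v\|_{L_\infty}\bigr)\sum_y|G_y|.
\end{equation}

At each unloaded node $y$ add to $v$ a field $\zeta_y((x-y)/\delta)$, where
$\zeta_y$ is smooth, solenoidal and compactly supported, with
$\zeta_y(0)=U_y-v(y)$. For small $\delta$ we obtain $v_1\in\cV$ with
$v_1(y)=U_y$ at all nodes. Both $\|v_1-v\|$ and $\int|K||\E(v_1-v)|\,dx$ are
$O(\delta^{1/2})$. We fix $v_1$ with these quantities as small as we please.

Consider a bar $I=[y,y']$, in coordinates in which $y=0$ and
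$y'=\ell_Ie_3$. With $c=(U_{y'}-U_y)/\ell_I$, the affine solenoidal field
$$
w_I(x)=U_y+(e_3\times c)\times x+c_3\bigl(-x_1/2,\,-x_2/2,\,x_3\bigr)
$$
agrees with $v_1$ at both ends of $I$, and
$\ell_I|\E(w_I)|=\sqrt{3/2}\,|\dot\ell_I|$. Put $\beta=w_I-v_1$,
$x'=(x_1,x_2)$ and
$$
\psi(x)=\int_0^1(\beta_1,\beta_2,t\beta_3)(tx',x_3)\times(x_1,x_2,0)\,dt.
$$
Since $\dv\beta=0$, the curl of the integrand is the $t$-derivative of
$(t\beta_1,t\beta_2,t^2\beta_3)(tx',x_3)$. Hence $\curl\psi=\beta$. On $I$ we
have $\psi=0$ and $|\nabla\psi|\le|\beta|$.

For small $s>0$ choose $\theta\in C_c^\infty(0,\ell_I)$ with
$0\le\theta\le1$, $|\theta'|\le2/s$ and $\theta=1$ on $[s,\ell_I-s]$. Choose
a smooth function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on
$[2,\infty)$. For small $\gamma>0$ put
$$
d_I=\curl\Bigl(\theta(x_3)\,\chi\Bigl(\frac{\ln|x'|}{\ln\gamma}\Bigr)
\psi(x)\Bigr).
$$
Near $I$ we have $d_I=\theta\beta+\theta'e_3\times\psi$. At the points of $I$
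where $\theta'\ne0$ we have $|\beta|\le s\|\nabla\beta\|_{L_\infty}$. Hence
$$
|\nabla d_I|\le|\nabla\beta|+2|\theta'||\beta|\le5\|\nabla\beta\|_{L_\infty}
\qquad\text{on }I.
$$
Near the part of $I$ where $s<x_3<\ell_I-s$ we have $v_1+d_I=w_I$. Therefore
\begin{equation}\label{bar}
\int_I|\E(v_1+d_I)|\,d\mathcal H^1\le\sqrt{3/2}\,|\dot\ell_I|+Cs,
\end{equation}
with $C$ independent of $s$ and $\gamma$.

Keep $s$ fixed. Since $|\psi|\le C|x'|$ near $I$,
$$
|\nabla d_I|\le C_s\Bigl(\mathbf 1_{\{|x'|<\gamma\}}
+\frac{\mathbf 1_{\{\gamma^2<|x'|<\gamma\}}}{|x'|\,|\ln\gamma|}\Bigr),
\qquad\text{so}\qquad\|d_I\|^2\le\frac{C_s}{|\ln\gamma|}.
$$
For small $\gamma$ the support of $d_I$ lies in $\Omega$, at a fixed positive
distance from the nodes and from the other bars. In particular
$\int|K||\E(d_I)|\,dx\to0$ as $\gamma\to0$. Insert $w=v_1+\sum_Id_I$ in
\eqref{meas} and use \eqref{bar}. Choosing first $v_1$, then $s$, and then
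$\gamma$, we obtain \eqref{truss}.

\step3 We join separate bars by a linkage of negligible mass, which passes
power from one bar to another. Suppose that the truss consists of pairwise
disjoint bars $I_1,\dots,I_M$ with nonzero forces. We claim that
\begin{equation}\label{link}
\uT(v,\Phi)\le\sum_I|N_I|\ell_I+\Bigl|\sum_yG_y\cdot v(y)\Bigr|
+2r\bigl(1+\|\nabla v\|_{L_\infty}\bigr)\sum_y|G_y|.
\end{equation}

Divide each $I_i$ by two points $p_i,q_i$ into a middle piece and two end
pieces. Removing finitely many segments does not disconnect a connected open
subset of $\R^3$. So we can successively join $q_i$ to $p_{i+1}$,
$1\le i<M$, by pairwise disjoint simple polygonal arcs in $\Omega$ that meet
the bars only at their endpoints. We may assume that consecutive edges of an
arc are not parallel. For small $\eta>0$ build a new truss as follows.
\begin{itemize}
\item Each edge of each arc is a bar with force $\eta$.
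\item At a corner of an arc, let $\nu,\nu'$ be the unit vectors pointing from
the corner along its two edges. Attach there a bar with direction
$-(\nu+\nu')$ and force $\eta|\nu+\nu'|$. Its length is independent of $\eta$
and so small that the bar meets nothing else.
\item At an endpoint of an arc, lying on a bar with force $N$, let $\nu$ be
the unit vector pointing along the arc and $\tau$ the unit vector pointing
along the adjacent end piece. Rotate that end piece about the junction to the
unit direction $\tau'$ and give it the force $N'$, where
$$
N'\tau'=N\tau-\eta\nu,\qquad NN'>0.
$$
\item The remaining part of each $I_i$ is one bar and keeps its force.
\end{itemize}
For small $\eta$ the bars still meet only at common endpoints, and they form
a tree. Every node that is not a leaf joins exactly three bars and is
unloaded. The three forces at such a node are nonzero, have sum zero and are
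not all parallel. Hence no two of them are parallel.

Put $U_y=v(y)$ at the leaves, and choose one leaf as the root. Define $U_y$
at the remaining nodes by moving from the other leaves towards the root. At
each node require $\dot\ell_I=0$ for the two bars that lead away from the
root. These are two independent linear equations for $U_y\in\R^3$, so they
can be solved. In the end only the bar at the root can have
$\dot\ell_I\ne0$. By \eqref{work}, the new truss satisfies
$$
\sum_I|N_I||\dot\ell_I|=\Bigl|\sum_IN_I\dot\ell_I\Bigr|
=\Bigl|\sum_yG_y\cdot v(y)\Bigr|.
$$
Apply \eqref{truss} to it and let $\eta\to0$. The forces in the added bars
tend to zero, and the rotated pieces and their forces tend to the original
ones. The spread loads converge in $L_2$. Lower semicontinuity of $\uT$ gives
\eqref{link}. The vectors $U_y$ may be unbounded as $\eta\to0$, but they
enter \eqref{truss} only through the extension rates.

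\step4 We show that, with an absolute constant $C_0$,
\begin{equation}\label{rough}
\uT(v,\E^*S)\le C_0\int|S|\,dx+|\la\E^*S,v\ra|
\qquad\forall v\in\cV,\ S\in\LL.
\end{equation}
We may assume that $S$ is smooth and compactly supported in $\Omega$. Fix six
unit vectors $\tau_i$ for which the matrices $\tau_i\otimes\tau_i$ form a
basis of the symmetric matrices. Then
$S=\sum_i\varphi_i\,\tau_i\otimes\tau_i$ with
$\varphi_i\in C_c^\infty(\Omega)$ and $\sum_i|\varphi_i|\le C_0|S|$.

Let $0<\ell<\operatorname{dist}(\supp S,\partial\Omega)$ and $r=\ell^2$.
Write $\bar z(x)$ for the mean of $z$ over $B(x,r)$, and put
$$
\la F_\ell,z\ra=\sum_i\int\frac{\varphi_i(x)}{\ell}\,
\tau_i\cdot\bigl(\bar z(x+\ell\tau_i)-\bar z(x)\bigr)dx.
$$
This equals $\sum_i\int\varphi_{i,\ell}\,(\tau_i\otimes\tau_i):\E(z)\,dx$,
where $\varphi_{i,\ell}$ is an average of translates of $\varphi_i$ by
vectors of length at most $\ell+r$. Hence $F_\ell\to\E^*S$ in $V'$ as
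$\ell\to0$.

For fixed $\ell$, the integrand defining $F_\ell$ is a continuous
$V'$-valued function of $x$. Its Riemann sums are the spread loads $\Phi$ of
finite systems of bars $[x,x+\ell\tau_i]$, and along these sums
$\sum_I|N_I|\ell\to\sum_i\int|\varphi_i|\,dx$. Discard the bars with zero
force. Arbitrarily small translations make the rest pairwise disjoint, since
the translations that bring one segment into contact with another form a null
set in $\R^3$. For the resulting truss
$$
r\sum_y|G_y|=2\ell\sum_I|N_I|\ell,\qquad
\Bigl|\sum_yG_y\cdot v(y)-\la\Phi,v\ra\Bigr|
\le r\|\nabla v\|_{L_\infty}\sum_y|G_y|.
$$
We apply \eqref{link} and refine the Riemann sums. This gives
$$
\uT(v,F_\ell)\le(1+C_v\ell)\,C_0\int|S|\,dx+|\la F_\ell,v\ra|,
\qquad C_v=4+6\|\nabla v\|_{L_\infty}.
$$
Letting $\ell\to0$, we obtain \eqref{rough}.

\step5 We concentrate a stress on a small set without increasing its mass. A
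\emph{step field} is an element of $\LL$ that is constant on each of finitely
many disjoint open cubes in $\Omega$ and vanishes elsewhere. Its
\emph{volume} is the total volume of these cubes. We claim that for
$S\in\LL$, $\omega\in L_2^+$ and $\delta>0$ there is a step field $\tilde S$
of volume less than $\delta$ such that
\begin{equation}\label{conc}
\|\E^*\tilde S-\E^*S\|<\delta,\qquad
\int|\tilde S|\,\omega\,dx<\int|S|\,\omega\,dx+\delta.
\end{equation}

Step fields are dense in $\LL$, and we shall work inside each cube
separately. So let $S=X\mathbf 1_Q$. Let $X\nu=\lambda\nu$ with $|\nu|=1$.
For $0<\theta<1$, let $m$ be the $1$-periodic function equal to $1/\theta$ on
$(0,\theta)$ and to $0$ on $[\theta,1]$. Put $m_k(x)=m(k\,\nu\cdot x)$. Then
$m_k\to1$ weakly$^*$ in $L_\infty$, and the field
$(m_k-1)(X-\lambda\,{\rm Id})$ is divergence free. For
$\varphi\in C_c^\infty(\Omega)$ and $z\in V$ it follows that
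$$
\int\varphi\,(m_k-1)X:\E(z)\,dx
=-\int(m_k-1)\,z\cdot(X-\lambda\,{\rm Id})\nabla\varphi\,dx.
$$
Since the map $L_2\to V'$ is compact, $\E^*(\varphi(m_k-1)X)\to0$ in $V'$.
The functions $m_k$ are uniformly bounded, so by approximation in $L_2$ this
also holds for $\varphi=\mathbf 1_Q$. Moreover,
$$
\int_Qm_k|X|\,\omega\,dx\to\int_Q|X|\,\omega\,dx,\qquad
|Q\cap\{m_k>0\}|\to\theta|Q|.
$$
Take $\theta$ small and then $k$ large. Exhausting the open set
$Q\cap\{m_k>0\}$ by finitely many disjoint cubes, we obtain \eqref{conc}.

\step6 We prove \eqref{key}. Let $v\in\cV$, $F\in V'$ and $0<\kappa<1$. By
Step~5 there are step fields $S_k$ whose volumes tend to zero, with
$$
\E^*S_k\to F,\qquad\limsup_{k\to\infty}\int|S_k|\,dx\le\|F\|_*.
$$
We make the velocity constant on most of each cube. For a cube $Q$ of $S_k$
with centre $c$ and side $l$, put
$$
\psi_Q(x)=\int_0^1t\,\bigl(v(c+t(x-c))-v(c)\bigr)\times(x-c)\,dt.
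$$
Then $\curl\psi_Q=v-v(c)$, and $|\nabla^j\psi_Q|\le Cl^{2-j}$ on $Q$ for
$j=0,1,2$, where $C$ depends only on $v$ and $\Omega$. Choose
$\chi_Q\in C_c^\infty(Q)$ equal to $1$ on the concentric cube $\kappa Q$,
with $|\nabla^j\chi_Q|\le C_\kappa l^{-j}$. Put
$$
v_k=v-\sum_Q\curl(\chi_Q\psi_Q)\in\cV.
$$
This field is constant on every $\kappa Q$. The gradient of $v_k-v$ is
bounded uniformly in $k$ and vanishes outside the cubes. Hence $v_k\to v$ in
$V$.

Write $S_k=S_k'+S_k''$, where $S_k'$ is the restriction of $S_k$ to the cubes
$\kappa Q$. Then $|S_k'||\E(v_k)|=0$ and
$\int|S_k''|\,dx=(1-\kappa^3)\int|S_k|\,dx$. For every $w\in V$,
$$
\Theta(w,\E^*S_k)\le\int|S_k'|(1+|\E(w)|)\,dx+\Theta(w,\E^*S_k'').
$$
The first term on the right is continuous in $w$. Take the lower limit as
$w\to v_k$ and apply \eqref{rough} to $v_k$ and $S_k''$. Since
$\la\E^*S_k'',v_k\ra=\la\E^*S_k,v_k\ra$, we get
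$$
\uT(v_k,\E^*S_k)\le\bigl(1+C_0(1-\kappa^3)\bigr)\int|S_k|\,dx
+|\la\E^*S_k,v_k\ra|.
$$
Let $k\to\infty$ and then $\kappa\to1$. This proves \eqref{key} for
$v\in\cV$, and hence for all $v\in V$.

\step7 Let $v,F_0,\dots,F_n$ be as in the lemma, and let $0<\delta<1$. Each
of the sets
$$
\{w\in V:\ \Theta(w,F_j)<\|F_j\|_*+|\la F_j,w\ra|+\delta\}
$$
is open, and is dense by \eqref{key}. Choose $v'$ in their intersection with
$\|v'-v\|<\delta$. Step~5 with $\omega=1+|\E(v')|$ gives step fields $S_j$ of
volume less than $\delta$ such that $\|\E^*S_j-F_j\|<\delta$ and
$$
\int|S_j|\,dx+\int|S_j||\E(v')|\,dx<\|F_j\|_*+|\la F_j,v'\ra|+2\delta.
$$
The first integral is at least $\|F_j\|_*-|\Omega|^{1/2}\delta$, and the
second is at least $|\la F_j,v'\ra|-\delta\|v'\|$. Hence
$$
\int|S_j|\,dx\le\|F_j\|_*+C\delta,\qquad
\int|S_j||\E(v')|\,dx\le|\la F_j,v\ra|+C\delta,
$$
with $C$ independent of $\delta$. Cutting off inside the cubes, choose
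$h_j\in C_c^\infty(\Omega)$ with $0\le h_j\le|S_j|$ and
$\|h_j-|S_j|\|_{L_2}<\delta$. For all $w\in V$,
$$
\phi_{h_j}(w)\ge|\la\E^*S_j,w\ra|-\delta\|w\|\ge|\la F_j,w\ra|-2\delta\|w\|.
$$
For small $\delta$, the field $v'$ and the function $h=\sum_jh_j$ have all
the required properties. \hfill$\Box$

\begin{remark}
Dimension three is used in Step~2, where a segment must have zero capacity,
and in Steps 3 and 4, where segments must avoid one another. We make no claim
about plane flows.
\end{remark}

\section{Theorem on the control of unsteady flows}

In this section $\mu$ is constant, $\varrho=1$, $g_0=0$ and $u=0$. We add
$\partial_tv$ to the left side of the momentum equation in \eqref{e1}. A
control is now a bounded measurable function $h(x,t)\ge0$ on
$\Omega\times(0,T)$.

\begin{definition}
A \emph{weak solution} with initial value $w(0)=w_0\in V$ is a function
$w\in L_\infty(0,T;L_2)\cap L_2(0,T;V)$ such that, for every Lipschitz
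function $z\colon[0,T]\to V$,
\begin{equation}\label{evi}
\frac12\|w-z\|_{L_2}^2\Big|_s^t
+\int_s^t\bigl[\la\partial_tz+\A(w)-f,w-z\ra+\phi_h(w)-\phi_h(z)\bigr]dt'\le0
\end{equation}
for $s=0$ and for almost all $s$, and for almost all $t>s$.
\end{definition}

This is the evolution inequality of \cite{DUV}, written in a form that
contains the energy inequality. Weak solutions exist by the usual argument.
Galerkin approximations in the Stokes eigenbasis, with $|\E|$ smoothed, are
bounded in $L_\infty(0,T;L_2)\cap L_2(0,T;V)$. By the Aubin--Lions lemma a
subsequence converges in $L_2(0,T;L_4)$. This handles the convective term,
and the other integral terms of \eqref{evi} are weakly lower semicontinuous.

\begin{theorem}\label{t4}
Under the assumptions of this section, let $v\in C^1([0,T];V)$ with
$\nabla v\in C([0,T];L_\infty)$, and put $F(t)=f-\partial_tv(t)-\A(v(t))$.
\begin{itemize}
\item[(a)] Suppose that $v$ satisfies the energy inequality
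$\la F(t),v(t)\ra\ge0$ on $[0,T]$. Then for every $\eps>0$ there is a control
$h$ with
$$
\int_0^T\!\!\int h\,dx\,dt\le\int_0^T\|F(t)\|_*\,dt+\eps
$$
such that every weak solution with initial value $v(0)$ is within $\eps$ of
$v$ in $L_\infty(0,T;L_2)\cap L_2(0,T;V)$.
\item[(b)] Conversely, suppose that weak solutions $w_k$ with controls $h_k$
converge to $v$ in $L_2(0,T;V)$. Then $\la F,v\ra\ge0$ on $[0,T]$, and
$$
\liminf_{k\to\infty}\int_0^T\!\!\int h_k\,dx\,dt\ge\int_0^T\|F(t)\|_*\,dt.
$$
\end{itemize}
\end{theorem}

{\bf Proof.}

\step1 Let $t_i=iT/M$, $0\le i\le M$. Apply Lemma~\ref{l2} to $v(t_i)$ and
the single functional $F(t_i)$, with accuracy $M^{-2}$. Call the result
$v_i',h_i$. On $[t_i,t_{i+1})$ put $h=h_i$ and $d=v_i'-v(t_i)$. On this
interval
$$
\phi_h(v+d)\le\phi_{h_i}(v_i')
+\|h_i\|_{L_1}\|\nabla v(t)-\nabla v(t_i)\|_{L_\infty}.
$$
The function $F$ is continuous with values in $V'$. By \eqref{up}, the norms
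$\|h_i\|_{L_1}$ are bounded independently of $i$ and $M$. Hence, uniformly in
$t$ as $M\to\infty$,
\begin{equation}\label{unif}
\begin{gathered}
\int h\,dx\le\|F\|_*+o(1),\qquad\phi_h(v+d)\le\la F,v\ra+o(1),\\
\phi_h(z)\ge\la F,z\ra-o(1)\|z\|\qquad\forall z\in V.
\end{gathered}
\end{equation}

\step2 Let $w$ be a weak solution with initial value $v(0)$. The choice $z=0$
in \eqref{evi} bounds $w$ in $L_\infty(0,T;L_2)\cap L_2(0,T;V)$, and hence
$\A(w)$ in $L_1(0,T;V')$, independently of $h$.

Now take $s=0$ and $z=v+\tilde d$, where $\tilde d$ is obtained from $d$ by
linear interpolation over short intervals around the jumps. We have
$\|\tilde d\|\le M^{-2}$ and $\int_0^T\|\partial_t\tilde d\|\,dt\le2/M$. Let
the short intervals shrink with $M$ fixed; then
$\phi_h(v+\tilde d)\to\phi_h(v+d)$ in $L_1(0,T)$. Using \eqref{unif} and the
definition of $F$, we get for almost all $t$
$$
\frac12\|w(t)-v(t)\|_{L_2}^2+\int_0^t\la\A(w)-\A(v),w-v\ra\,dt'\le o(1),
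$$
uniformly in $t$ and $w$. The integrand is at least
$\mu\|w-v\|^2-\|\nabla v\|_{L_\infty}\|w-v\|_{L_2}^2$. Gronwall's lemma
proves (a).

\step3 In case (b), take $z=0$ in \eqref{evi}, drop $\phi_{h_k}(w_k)\ge0$,
and pass to the limit along a subsequence that converges in $V$ for almost
all times. We get $\int_s^t\la F,v\ra\,dt'\ge0$ for almost all $s<t$. By
continuity, $\la F,v\ra\ge0$ on $[0,T]$.

Next let $\zeta\colon[0,T]\to V$ be Lipschitz, vanish near $0$ and $T$, and
satisfy $|\E(\zeta)|\le1$. Take $z=\lambda\zeta$ in \eqref{evi}, with $s=0$
and $t$ close to $T$. The term quadratic in $\lambda$ integrates to zero.
Dividing by $\lambda$ and letting $\lambda\to\infty$, we find
$$
\int_0^T\bigl[\la\partial_t\zeta,w_k\ra+\la f-\A(w_k),\zeta\ra\bigr]dt
\le\int_0^T\phi_{h_k}(\zeta)\,dt\le\int_0^T\!\!\int h_k\,dx\,dt.
$$
The left side tends to $\int_0^T\la F,\zeta\ra\,dt$. The supremum of this
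integral over $\zeta$ equals $\int_0^T\|F\|_*\,dt$, as one sees by combining
maximizers in \eqref{dual} at finitely many times with a partition of unity.
This proves (b). \hfill$\Box$

\begin{remark}
Let $f=0$, and let $v^0,v^1\in\cV$ satisfy
$0<\|v^1\|_{L_2}<\|v^0\|_{L_2}$. In a plane of $\cV$ containing both fields,
join them by a smooth spiral $\gamma(s)$, $0\le s\le1$, with
$\frac d{ds}\|\gamma\|_{L_2}^2<0$. For all sufficiently small $T$, the flow
$v(t)=\gamma(t/T)$ satisfies the energy inequality. By Theorem~\ref{t4}, the
yield stress alone makes every weak solution starting from $v^0$ follow this
path to $v^1$ with any prescribed accuracy. The cost stays bounded as $T$ and
the error tend to zero.
\end{remark}

\end{document}
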